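# Minimax Regret of Linear Contextual Bandits under Arbitrary Censorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits in which the reward of an action $a$ is observed only with an unknown probability $p(a)$. Guinet, Amin and Jaillet bounded the regret by $\tilde O(\sigma\sqrt{d\cdot d_{\rm eff}T})$ for large $T$, when $p$ is a monotone step function of one linear form. We remove these restrictions, improve the rate and prove matching lower bounds. For action sets of polynomial size, a scale-sensitive effective dimension determines the minimax regret for every $p$ and every horizon, up to logarithmic factors. For general action sets, a new UCB algorithm replaces $d\cdot d_{\rm eff}$ by the cost of covering the actions with subspaces. It is minimax optimal up to logarithmic factors, at every horizon, whenever $p$ depends on one linear form. Classical UCB can be worse by a factor of order $\sqrt d$ even with a single threshold. We also correct the published effective dimension of multi-threshold models.

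## 1 Introduction

A platform that recommends a route or a treatment learns the outcome only if the recommendation is followed and the result is reported. The chance of this depends on the recommendation and is rarely known. With independent arms its effect is simple: an arm observed with probability $p_a$ counts as $1/p_a$ arms.

With linear rewards, the effect also depends on geometry. Rarely observed actions that lie near a line hide one unknown number, while those that fill a ball hide $d$. We quantify this dependence and give algorithms that adapt to it.

### 1.1 Related Work

Our starting point is the paper of Guinet, Amin and Jaillet [7]. For $d$ independent arms they prove regret $\tilde O(\sigma\sqrt{d_{\rm eff}T})$, where $d_{\rm eff}=\sum_a1/p_a$. Their main result [7, Thm. 4.1] is the bound $\tilde O(\sigma\sqrt{d\cdot d_{\rm eff}T})$ for linear UCB under *multi-threshold* censorship. They conjecture that monotonicity can be dropped, and they expect that dependence on a single linear form is necessary. They give no regret lower bound.

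Missing rewards with independent arms are also studied in [12, 15], and action-independent loss of feedback in linear bandits in [16]. Censorship resembles noise of variance $\sigma^2/p(a)$. The variance-dependent rate $d(\sum_t\sigma_t^2)^{1/2}$ of [8, 17] charges the full dimension for every noisy round. The sharper rates of [18] concern simple regret on a fixed action set.

Without censorship, SupLinUCB [2, 6] has regret $\tilde O(\sqrt{dT})$ on small oblivious action sets, a rate that fails for adaptive ones [9]. Ma and Scarlett [14] prove a lower bound for general kernels in terms of information gain, which is an uncensored counterpart of the lower bound in Thm. 3.1. Lale et al. [11] intersect confidence sets to exploit one hidden subspace shared by the actions.

We borrow several techniques:

- the levels of SupLinUCB and self-normalized confidence sets [1];
- the counting form of the elliptical potential lemma [10, 13];
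- volume maximization, as in barycentric spanners [3];
- the standard two-point and hypercube lower bounds [13];
- indexing predictors by short lists of rounds, as in [4] and recently [9].

Random dictionaries of past actions appear in [5], where their purpose is to save computation. We use them to shrink confidence radii.

### 1.2 Summary of Results

In Sec. 3 we define an effective dimension $d_{\rm eff}(\varepsilon)$ for any censorship function. With at most $K$ actions per round, where $K\ge d+1$, the minimax regret is
$$\inf_{\varepsilon\ge0}\big\{\varepsilon T+\sigma\sqrt{d_{\rm eff}(\varepsilon)T}\big\}$$
up to logarithmic factors in $K$ and $T$ (Thm. 3.1).

Sec. 4 treats general action sets. Our main result (Thm. 4.1) is the bound
$$\tilde O\Big(\varepsilon T+\sigma\sqrt{T\textstyle\sum_j r_j^2/q_j}\Big).$$
It holds whenever each action is, for some $j$, within $\varepsilon$ of a subspace $V_j$ of dimension $r_j$ and observed with probability at least $q_j$. The algorithm knows neither $p$ nor the subspaces. The best such sum is at most $6d\cdot d_{\rm eff}(\varepsilon)$, and the bound contains both rates of [7] quoted above.

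Thm. 4.3 gives the minimax regret at every horizon when $p$ depends on one linear form. Already for single-threshold models, this rate can be $d$ times smaller than the guarantee of [7], once that guarantee is corrected as in Rem. 2. It can also be smaller than the actual regret of classical UCB by a factor of order $\sqrt d$ (Prop. 4.4).

## 2 Problem Setup and Background

**Bandit Model:** Fix a Borel set $\mathcal A$ in the unit ball $\mathbb B_d$, a horizon $T\ge4$ and an unknown $\theta^\star\in\mathbb B_d$. An oblivious adversary chooses nonempty compact sets $\mathcal A_t\subset\mathcal A$. In round $t$ the agent sees $\mathcal A_t$ and plays $a_t\in\mathcal A_t$. The reward is $y_t=\langle a_t,\theta^\star\rangle+\xi_t$, with i.i.d. $\sigma$-sub-Gaussian noise. Other bounds on $\|\theta^\star\|$ reduce to this one by rescaling rewards.

**Information Structure:** Let $p:\mathcal A\to(0,1]$ be any Borel function. Set $x_t=\mathbf 1\{\omega_t\le p(a_t)\}$, where the $\omega_t$ are independent and uniform on $[0,1]$. The agent observes $x_t$, and observes $y_t$ only if $x_t=1$. In that case the round is *realized*.

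**Algorithms:** Our algorithms use only $d$, $T$, $\sigma$ and, in Sec. 3, $K$. They are built from *regressors*. A regressor with parameter $\lambda$ stores some realized pairs $(a_s,y_s)$ and computes
$$W=\lambda\mathbb I_d+\sum_sa_sa_s^\top,\qquad \hat\theta=W^{-1}\sum_sy_sa_s,\qquad w(a)=2\sqrt\lambda\,\|a\|_{W^{-1}}.$$
Its *width* $w$ always satisfies $w(a)\le2\|a\|$.

**Performance Criterion:** The gap of round $t$ is $\Delta_t=\max_{a\in\mathcal A_t}\langle a-a_t,\theta^\star\rangle$, and the regret is $R(T)=\sum_t\Delta_t$. The minimax regret $R^\star(T)$ is the infimum over policies of the supremum of $\mathbb E R(T)$ over parameters, action sets and noise laws. These policies may know $\mathcal A$ and $p$. We write $R_K^\star(T)$ when $|\mathcal A_t|\le K$ is required.

### 2.1 Notations

We write $\|a\|_M^2=a^\top Ma$ and $L=\log(1+T^3)$. The set of *levels* is $\mathcal H=\{2^{-s}:s\ge2,\ 2^{-s}\ge1/T\}$. The letter $C$ denotes a universal constant that may change between occurrences.

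## 3 Finite Action Sets

### 3.1 Effective Dimension and Regret Bounds

Call $b_1,\dots,b_n$ *$\varepsilon$-independent* if each is at distance greater than $\varepsilon$ from the span of the others. For $n=1$ this means $\|b_1\|>\varepsilon$. Define
$$d_{\rm eff}(\varepsilon)=\sup\Big\{\sum_{i=1}^n\frac1{p(b_i)}:\ n\ge0,\ b_1,\dots,b_n\in\mathcal A\text{ are }\varepsilon\text{-independent}\Big\},$$
$$\Phi(T)=\inf_{\varepsilon\ge0}\big\{\varepsilon T+\sigma\sqrt{d_{\rm eff}(\varepsilon)T}\big\}.$$

**Theorem 3.1.** *Let $0\in\mathcal A$, $\sigma\ge1$ and $K\ge d+1$. For every $p$ and every $T\ge 4$,*
$$\frac{\Phi(T)}{24}\le R^\star_K(T)\le C+C\,\Phi(T)\sqrt{\log(KT)\log(T)\log(2d)}.$$
*The upper bound is attained without knowledge of $\mathcal A$ or $p$.*

For independent arms and $\varepsilon<1$, the definition gives $d_{\rm eff}(\varepsilon)=\sum_a1/p_a$, as in [7].

The scale $\varepsilon$ also lets us treat models with $\inf p=0$. Take $p(a)=\|a\|^\alpha$ on $\mathbb B_d\setminus\{0\}$, with $\alpha>0$. Then $d_{\rm eff}(\varepsilon)=d\varepsilon^{-\alpha}$ for $0<\varepsilon<1$, and
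$$\Phi(T)\asymp\min\big\{T,\ (\sigma^2d)^{\frac1{2+\alpha}}\,T^{\frac{1+\alpha}{2+\alpha}}\big\}.$$

### 3.2 Subspace Covers and Censored Counts

The lower bound turns an $\varepsilon$-independent family into a multi-armed bandit. The upper bound uses a dual object.

An *$\varepsilon$-cover* is a list $(V_j,q_j)_{j\le m}$ of subspaces $V_j$ of dimension $r_j\ge1$ and numbers $q_j\in(0,1]$, such that every $a\in\mathcal A$ with $\|a\|>\varepsilon$ satisfies
$$\operatorname{dist}(a,V_j)\le\varepsilon\quad\text{and}\quad p(a)\ge q_j$$
for some $j$. The least such $j$ is the *piece* of $a$. The *cost* of the cover is $D=\sum_jr_j^2/q_j$.

**Lemma 3.2.** *If $d_{\rm eff}(\varepsilon)<\infty$, there is an $\varepsilon$-cover with*
$$m\le1+\log_2d,\qquad\sum_jr_j/q_j\le2m\,d_{\rm eff}(\varepsilon),\qquad D\le6d\cdot d_{\rm eff}(\varepsilon).$$

The next lemma limits how many observations near a subspace can be informative.

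**Lemma 3.3.** *Let $V$ be a subspace of dimension at most $r$, let $\gamma>0$, and let $\lambda\ge\max(\gamma^2,T^{-2})$. For $b_1,\dots,b_n\in\mathbb B_d$ with $n\le T$, put $H_i=\lambda\mathbb I_d+\sum_{l\le i}b_lb_l^\top$. Suppose that, for all $i$,*
$$\operatorname{dist}(b_i,V)\le\gamma/2\quad\text{and}\quad\sqrt\lambda\,\|b_i\|_{H_{i-1}^{-1}}>\gamma.$$
*Then $n\le3rL\lambda/\gamma^2$ and $\log\det(H_n/\lambda)\le2rL$.*

The second hypothesis passes to subsequences, since deleting vectors increases $H^{-1}$. We can therefore count the realized uncertain rounds in each piece separately. Dividing by $q_j$ accounts for the censored rounds. Applied to the levels of SupLinUCB, this proves Thm. 3.1 (App. B).

## 4 General Action Sets

For unrestricted action sets, a single confidence ellipsoid has radius of order $\sqrt d$. It pays this radius even on a heavily censored line. We construct regressors that find such subspaces and use a smaller radius on them.

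### 4.1 Anchored UCB and Regret Bounds

A *chart* $c=(\eta,k,I)$ consists of a level $\eta\in\mathcal H$, a capacity $k\in\{1,2,4,\dots\}$ with $k\le T$, and a set $I\subset\{1,\dots,T\}$ of *flagged* rounds. It maintains a regressor $(W_c,\hat\theta_c,w_c)$ with
$$\lambda_c=4\eta^2+8\sigma^2kL,$$
and an initially empty list of at most $k$ *anchors*. It *admits* an action $a$ if
$$\|a\|_{G_c^{-1}}\le1,\qquad\text{where }G_c=\eta^2\mathbb I_d+\sum_{\text{anchors }b}bb^\top.$$

**Algorithm 1 (Anchored UCB).** Given a family of charts, do the following in round $t$.

1. Play $a_t\in\arg\max_{a\in\mathcal A_t}\min_c\{\langle a,\hat\theta_c\rangle+w_c(a)\}$.
2. Set $w_t=\min_cw_c(a_t)$. Call the round *$\eta$-wide* if $w_t>4\eta$.
3. For each chart $c=(\eta,k,I)$ such that the round is $\eta$-wide:
   - if $c$ admits $a_t$ and $x_t=1$, store $(a_t,y_t)$ in its regressor;
   - if $c$ does not admit $a_t$, $t\in I$, and $c$ has fewer than $k$ anchors, make $a_t$ an anchor.

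We consider two families.

- The *full* family contains all charts with $|I|\le k$. Its size is exponential.
- The *sampled* family contains one chart for each level $\eta$, capacity $k$ and rate $\nu\in\mathcal H$. That chart flags each round independently with probability $\nu$, after the action is chosen.

The sampled family has $O(\log^3T)$ charts, so each update and each index evaluation takes $O(d^2\log^3T)$ operations. As with classical UCB, infinite action sets require a routine that maximizes the index.

**Theorem 4.1.** *Let $\mathcal A$, $p$, $\sigma>0$ and $T\ge4$ be arbitrary. For every $\varepsilon\ge0$ and every $\varepsilon$-cover with $m$ pieces and cost $D$, Anchored UCB with the full family satisfies*
$$\mathbb E R(T)\le C\big(1+\varepsilon T+\sigma\sqrt{L^3DT}+LD\big).$$
*With the sampled family, the same bound holds with $mD$ in place of $D$. If $\sigma\ge1$, the last term can be omitted in both bounds.*

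For independent arms, the coordinate axes give $D=\sum_a1/p_a$. For any $p$, Lemma 3.2 gives $D\le6d\cdot d_{\rm eff}(\varepsilon)$ with logarithmically many pieces.

The cost can be much smaller than this. Suppose $p=q$ on an $r$-dimensional subspace and $p=1$ elsewhere in the ball. Then two pieces give $D=r^2/q+d^2$, whereas $d\cdot d_{\rm eff}(0)\ge dr/q$.

The proof (App. C) has three steps. First, the data stored by a chart have log-determinant $O(kL)$, whatever $d$ is, so its width is valid. Second, a piece of dimension $r_j$ can supply only $O(r_jL)$ anchors to a chart. Third, a piece that causes many wide rounds is flagged often, so most of its actions are admitted.

**Remark 1.** The proof also covers adaptively chosen action sets and history-dependent censorship. It needs only that round $t$ is realized with conditional probability at least $p(a_t)$, and that $\xi_t$ is conditionally $\sigma$-sub-Gaussian given the past, $\mathcal A_t$, $a_t$ and $x_t$.

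The cost cannot be replaced by a function of $(r_j,q_j)_{j\le m}$ of smaller order.

**Proposition 4.2.** *Let $\mathcal A$ be the union of the unit balls of mutually orthogonal subspaces $V_1,\dots,V_m$, with $p=q_j$ on the nonzero actions of $V_j$. Let $D$ be the cost of this $0$-cover. If $\sigma\ge1$ and $T\ge\sigma^2mD$, then $R^\star(T)\ge\sigma\sqrt{DT}/6$.*

### 4.2 Minimax Regret of Radial Models

A model is *radial* if $\mathcal A=\mathbb B_d$ and $p(a)=f(\langle a,u\rangle)$ for a unit vector $u$. The function $f$ need not be monotone or continuous. Set
$$\Psi(T)=\sup_{z\in[-1,1]}\max\left\{\min\Big(T,\ \sigma\sqrt{\tfrac T{f(z)}}\Big),\ \min\Big(T\sqrt{1-z^2},\ \sigma d\sqrt{\tfrac T{f(z)}}\Big)\right\}.$$

**Theorem 4.3.** *For every radial model with $d\ge2$, $\sigma\ge1$ and $T\ge4$,*
$$\Psi(T)/12\le R^\star(T)\le CL^{3/2}\,\Psi(T).$$
*Anchored UCB with the sampled family attains the upper bound without knowing $f$ or $u$.*

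The multi-threshold models of [7] have $f=p_j$ on $[\sin\phi_j,\sin\phi_{j+1})$, where $-\pi/2=\phi_0<\dots<\phi_{J+1}=\pi/2$ and $p_0>\dots>p_J$. We include $z=1$ in the last region. With $\phi_j^+=\max(\phi_j,0)$, the rate becomes
$$\Psi(T)=\max\Big\{\min\big(T,\sigma\sqrt{T/p_J}\big),\ \max_j\min\big(T\cos\phi_j^+,\ \sigma d\sqrt{T/p_j}\big)\Big\}.\tag{1}$$
Thus region $j$ contributes its full $d$-dimensional cost once $T\ge\sigma^2d^2/(p_j\cos^2\phi_j^+)$.

### 4.3 Comparison with Classical UCB

Classical UCB, as used in [7], stores all realized rounds in one regressor. It maximizes $\langle a,\hat\theta\rangle+\beta\|a\|_{W^{-1}}$, where
$$\beta=\sigma\sqrt{\log\det(W/\lambda)+2\log(1/\delta)}+\sqrt\lambda.\tag{2}$$

**Proposition 4.4.**

*(a) Let $\sigma\ge1$, $\lambda=\sigma^2(d+1)L$ and $\delta=1/T$. For every $\mathcal A$, $p$ and $\varepsilon\ge0$, classical UCB satisfies*
$$\mathbb E R(T)\le C\big(1+\varepsilon T+\sigma L\sqrt{\log(2d)\,d\cdot d_{\rm eff}(\varepsilon)\,T}\big).$$

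*(b) Let $\sigma=1$, $d\ge2$, $0<q\le d^{-2}$ and $T\ge d/q$. Take one threshold with $p_0=1$, $p_1=q$, $\phi_1>0$ and $\cos\phi_1\le(qT)^{-1/2}$. Then $\Psi(T)=\sqrt{T/q}$. Yet for every $\lambda>0$ and $\delta\in(0,1]$, classical UCB has $\mathbb E R(T)\ge\sqrt{dT/q}/12$ on some instance.*

Part (a) shows that a bound of the form in [7] needs neither monotonicity nor radial structure. Part (b) shows that Thm. 4.3 requires a different algorithm.

**Remark 2 (the value of $d_{\rm eff}$ in [7]).** In [7, Sec. 4.3], $d_{\rm eff}$ is the coefficient of $\log T$ in the maximum, over paths $a(\cdot)$, of
$$\int_0^T\frac1{p(a(t))}\,\frac{\mathrm d}{\mathrm dt}\log\det W(t)\,\mathrm dt,\qquad W(t)=\lambda\mathbb I_d+\int_0^tp(a(s))a(s)a(s)^\top\mathrm ds.$$
The theorem there reports a value below $d/p_J$ in a "bi-region" case. In fact the coefficient is always $d/p_J$.

To see this, note that the integral is at most $p_J^{-1}\log\det(W(T)/\lambda)\le(d/p_J)\log(1+T/\lambda)$. The last region has nonempty interior, so it contains a basis. Cycling through this basis gives $(d/p_J)\log T+O(1)$. The proof in [7] follows the path with the largest instantaneous gain, which need not maximize the integral.

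The difference matters for regret. Take one threshold with $p_0=1$, $p_1=1/d$, $\phi_1>0$ and $\cos^2\phi_1=1/(4d)$. The bi-region value is below $3d$, which would give regret $\tilde O(\sigma d\sqrt T)$. But Thm. 4.3 gives $R^\star(T)\ge\sigma d^{3/2}\sqrt T/12$ for all $T\ge4\sigma^2d^4$.

The guarantee of [7] should therefore be read as $\tilde O(\sigma d\sqrt{T/p_J})$. By (1) this is sharp for long horizons. It exceeds $\Psi(T)$ by a factor $d$ in Prop. 4.4(b).

## 5 Concluding Remarks

We determined the minimax regret under censorship, up to logarithmic factors and at every horizon, in two settings: arbitrary censorship with polynomially many actions per round, and radial censorship with unrestricted action sets. In both, not knowing $p$ costs at most logarithmic factors. These matching statements assume $\sigma\ge1$.

Thm. 4.1 holds for every model, but we do not claim that it is tight for each non-radial one. A characterization for every pair $(\mathcal A,p)$ with unrestricted action sets is left open, as are the optimal logarithmic factors.

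## A Preliminaries

Let $\mathcal G_t$ be generated by everything up to and including the choice of $a_t$. It excludes $x_t$, $\xi_t$ and the random flags of round $t$.

**Lemma A.1.** *Let $Z_t,Y_t\in\{0,1\}$ be measurable with respect to $\mathcal G_t$ and $\mathcal G_{t+1}$, respectively. Suppose $\mathbb P(Y_t=1\mid\mathcal G_t)\ge q$ on $\{Z_t=1\}$, and $\sum_{t\le T}Z_tY_t\le n$ almost surely. Then*
$$\mathbb E\sum_tZ_t\le n/q,\qquad\mathbb P\Big(\sum_tZ_t>2(n+L)/q\Big)\le e^{-L}.$$

*Proof.* The first claim follows from $\mathbb E[Z_tY_t]\ge q\,\mathbb EZ_t$. On $\{Z_t=1\}$ we have $\mathbb E[e^{-Y_t}\mid\mathcal G_t]\le1-q(1-e^{-1})\le e^{-q/2}$. Hence $\exp\sum_{s\le t}Z_s(q/2-Y_s)$ is a supermartingale, and Markov's inequality gives the second claim. ∎

**Lemma A.2.** *Associate with each $\eta\in\mathcal H$ a random set of $M_\eta$ rounds. Suppose that, with probability at least $1-1/T$, every round $t$ either has $\Delta_t\le32/T$ or lies in the set of a level $\eta$ with $\Delta_t\le32\eta$. If $\mathbb EM_\eta\le A+B/\eta^2$ for all levels $\eta\ge2\varepsilon$, then*
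$$\mathbb ER(T)\le C\big(1+\varepsilon T+A+\sqrt{BT}\big).$$

*Proof.* Since $R(T)\le2T$, we have $\mathbb ER(T)\le34+32\sum_\eta\eta\,\mathbb EM_\eta$. Let $\eta_0=\max(2\varepsilon,\sqrt{B/T})$. The levels $\eta\le\eta_0$ contribute at most $2\eta_0T$ to the sum. The others contribute at most $A+2\sqrt{BT}$, by summing geometric series. ∎

As $\eta\le1$, the pair $(A,B)$ may always be replaced by $(0,A+B)$.

**Lemma A.3** ([1, Thm. 2]). *Suppose a regressor decides whether to store round $t$ before seeing $\xi_t$. With probability at least $1-\delta$, it satisfies $\|\hat\theta-\theta^\star\|_W\le\beta$ at all times, where $\beta$ is given by (2).*

This is the cited theorem applied to the covariates $a_t\mathbf 1\{t\text{ is stored}\}$.

**Lemma A.4.** *Fix a policy, the action sets, and $N(0,\sigma^2)$ noise. If*
$$\mathbb E_\theta\sum_tp(a_t)\langle a_t,\theta-\theta'\rangle^2\le\sigma^2,$$
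*then $\mathbb P_\theta(F)+\mathbb P_{\theta'}(F^c)\ge1/2$ for every event $F$ of the observed history.*

*Proof.* By the chain rule, the left side of the hypothesis equals $2\sigma^2\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})$. Pinsker's inequality then bounds the total variation distance by $1/2$. ∎

## B Proofs of Sec. 3: Finite Action Sets

### B.1 Proof of Lemma 3.2

We first prove a claim. If $S\subset\mathbb B_d$ contains no $\varepsilon$-independent family of size $n\le d$, then $S$ lies within $\varepsilon$ of a subspace of dimension $n-1$.

This is clear if $S$ spans fewer than $n$ dimensions. Otherwise, fix $\kappa>1$ and choose $b_1,\dots,b_n\in S$ whose parallelepiped has volume within a factor $\kappa$ of the supremum. Some $b_i$ is within $\varepsilon$ of the span $U$ of the others. Replacing $b_i$ by $a\in S$ multiplies the volume by $\operatorname{dist}(a,U)/\operatorname{dist}(b_i,U)$. Hence $\operatorname{dist}(a,U)\le\kappa\varepsilon$ for all $a\in S$. The claim follows by letting $\kappa\downarrow1$ and using compactness of the Grassmannian.

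Put $E=d_{\rm eff}(\varepsilon)$. If $E=0$, the empty list is a cover. Otherwise, for each power of two $i\le d$, form a pair $(V^{(i)},i/E)$ as follows.

- If $2i>d$, take $V^{(i)}=\mathbb R^d$.
- If $2i\le d$, the set $\{a\in\mathcal A:p(a)<2i/E\}$ has no $\varepsilon$-independent family of size $2i$, since its sum of $1/p$ would exceed $E$. Take $V^{(i)}$ from the claim.

Let $\|a\|>\varepsilon$. Then $p(a)\ge1/E$. Choose the largest power of two $i\le d$ with $p(a)\ge i/E$. By construction $a$ is within $\varepsilon$ of $V^{(i)}$. Pairs with $i/E>1$ are never chosen and can be discarded, so we obtain a cover.

Since $\dim V^{(i)}\le2i$, each piece has $r_j/q_j\le2E$. Also $\sum_jr_j\le3d$. The stated bounds follow. ∎

### B.2 Proof of Lemma 3.3

Let $\tau=\gamma^2/\lambda\le1$. The matrix determinant lemma gives
$$\log\det(H_n/\lambda)\ge n\log(1+\tau)\ge n\tau\log2.$$
By Fischer's inequality, $\det(H_n/\lambda)$ is at most the product of the determinants of its diagonal blocks on $V$ and $V^\perp$. The first block has eigenvalues at most $1+n/\lambda\le1+T^3$. The second has the form $\mathbb I+Q$, with $Q\succeq0$ and $\operatorname{Tr}Q\le n\tau/4$. Therefore
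$$\log\det(H_n/\lambda)\le rL+n\tau/4.$$
Since $\log2-1/4>1/3$, we get $n\tau\le3rL$. Substituting this in the last display gives the determinant bound. ∎

### B.3 Proof of Thm. 3.1: Upper Bound

We use SupLinUCB with one regressor per level and $\lambda_\eta=4\eta^2+2\sigma^2\log(2KT^3)$. In round $t$, start from $S=\mathcal A_t$ and visit the levels in decreasing order.

- If some $a\in S$ has $w_\eta(a)>4\eta$, play the first such action in a fixed order. The round *stops at* $\eta$. If it is realized, store it at this level only.
- Otherwise, keep those $a\in S$ with $\langle a,\hat\theta_\eta\rangle\ge\max_{b\in S}\langle b,\hat\theta_\eta\rangle-8\eta$, and continue.

If all levels are passed, play the first remaining action and store nothing.

*Confidence.* Generate the noise from an i.i.d. array $(\xi_{t,\eta})$, using $\xi_{t,\eta}$ when round $t$ stops at $\eta$. This does not change the law of the process.

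Fix $\eta$. Whether a round stops at a given level $\eta'\ge\eta$, and with which action, depends only on $\mathcal A_t$, the estimates at levels above $\eta$, and the matrices at levels at least $\eta$. By induction on $t$, the rounds and actions stored at level $\eta$ are functions of $(\omega_t)_t$ and $(\xi_{t,\eta'})_{t,\,\eta'>\eta}$. Condition on these variables. At any time,
$$\langle a,\hat\theta_\eta-\theta^\star\rangle=\sum_{s\text{ stored}}\langle a,W_\eta^{-1}a_s\rangle\,\xi_{s,\eta}-\lambda_\eta\langle a,W_\eta^{-1}\theta^\star\rangle.$$
The sum is sub-Gaussian with variance proxy at most $\sigma^2\|a\|^2_{W_\eta^{-1}}$. The last term has absolute value at most $w_\eta(a)/2$. So the absolute error exceeds $w_\eta(a)$ with probability at most $2e^{-\lambda_\eta/(2\sigma^2)}\le1/(KT^3)$.

By a union bound over $t$, $\eta$ and $a\in\mathcal A_t$, all these widths are valid with probability at least $1-1/T$. On that event an optimal action is never removed, and the survivors of level $\eta$ have gap at most $16\eta$. A round that stops at $\eta$ thus has gap at most $32\eta$; this is trivial for $\eta=1/4$. A round that passes all levels has gap at most $32/T$.

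*Counting.* Let $M_\eta$ count the rounds that stop at $\eta$. Fix $\varepsilon$ with $d_{\rm eff}(\varepsilon)<\infty$, take the cover of Lemma 3.2, and let $\eta\ge2\varepsilon$. Each action counted has norm greater than $2\eta$, so it has a piece.

By Lemma 3.3 with $\gamma=2\eta$, at most $3r_jL\lambda_\eta/(4\eta^2)$ of the counted rounds in piece $j$ are realized. Lemma A.1 with $Y_t=x_t$ gives
$$\mathbb EM_\eta\le\frac{3L\lambda_\eta}{4\eta^2}\sum_j\frac{r_j}{q_j}\le\frac{C\sigma^2L\log(KT)\log(2d)\,d_{\rm eff}(\varepsilon)}{\eta^2}.$$
Apply Lemma A.2 and take the infimum over $\varepsilon$. ∎

### B.4 Proof of Thm. 3.1: Lower Bound

Let $\varepsilon>0$, and let $b_1,\dots,b_n\in\mathcal A$ be $\varepsilon$-independent, with $n\ge1$ and $p(b_1)$ largest. Put
$$E=\sum_i1/p(b_i),\qquad\Delta=\tfrac13\min\big(\varepsilon,\sigma\sqrt{E/T}\big).$$
Let $h_i$ be the component of $b_i$ orthogonal to the other vectors, and let $v_i=h_i/\|h_i\|^2$. Then $\langle v_i,b_l\rangle=\mathbf 1\{i=l\}$ and $\|v_i\|<1/\varepsilon$.

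Offer $\{0,b_1,\dots,b_n\}$ in every round, with Gaussian noise. This set has at most $d+1$ elements. Let $\theta=\Delta v_1$, and choose $\theta'$ as follows.

- If $n=1$, take $\theta'=-\theta$.
- If $n\ge2$, then $\sum_{i\ge2}1/p(b_i)\ge E/2$. Writing $N_i$ for the number of plays of $b_i$, some $i\ge2$ therefore has $p(b_i)\mathbb E_\theta N_i\le2T/E$. Take $\theta'=\theta+2\Delta v_i$.

In both cases $\theta,\theta'\in\mathbb B_d$, and the expectation in Lemma A.4 is at most $8\Delta^2T/E\le\sigma^2$. The event $\{a_t\ne b_1\}$ costs $\Delta$ under $\theta$, and its complement costs $\Delta$ under $\theta'$. The two expected regrets thus sum to at least $\Delta T/2$, which gives
$$R^\star_{d+1}(T)\ge\tfrac1{12}\min\big(\varepsilon T,\sigma\sqrt{ET}\big).\tag{3}$$

Let $S=\sup_{\varepsilon>0}\min(\varepsilon T,\sigma\sqrt{d_{\rm eff}(\varepsilon)T})$, so that $R_K^\star(T)\ge S/12$. For every $\varepsilon>S/T$ we have $\sigma\sqrt{d_{\rm eff}(\varepsilon)T}\le S$. Hence $\Phi(T)\le2S$. ∎

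## C Proof of Thm. 4.1: Anchored UCB

### C.1 Validity of the Widths

Fix a chart $c=(\eta,k,I)$, and let $U$ be the span of its current anchors. The matrix $G_c$ preserves $U$ and equals $\eta^2\mathbb I$ on $U^\perp$. Every admitted action is therefore within $\eta$ of $U$. Consequently all stored actions are within $\eta$ of the span of the final anchors, which has dimension at most $k$.

When an action is stored, $w_c(a_t)\ge w_t>4\eta$. Lemma 3.3 with $\gamma=2\eta$ shows that, on every trajectory,
$$\log\det(W_c/\lambda_c)\le2kL.$$

Apply Lemma A.3 with $\delta=e^{-3kL}\le T^{-9k}$. The radius is at most $\sigma\sqrt{8kL}+\sqrt{\lambda_c}\le2\sqrt{\lambda_c}$. Either family has at most $T^{3k}$ charts of capacity $k$, and $\sum_{k\ge1}T^{-6k}\le1/T$. So with probability at least $1-1/T$,
$$|\langle a,\hat\theta_c-\theta^\star\rangle|\le w_c(a)\quad\text{for all charts, times and }a\in\mathbb R^d.$$

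On this event the index is optimistic. For every chart $c$,
$$\max_{a\in\mathcal A_t}\langle a,\theta^\star\rangle\le\langle a_t,\hat\theta_c\rangle+w_c(a_t)\le\langle a_t,\theta^\star\rangle+2w_c(a_t).$$
Hence $\Delta_t\le2w_t$.

Recall that $w_t\le2$. If $\eta$ is the largest level at which round $t$ is wide, then $w_t\le8\eta$. If there is no such level, then $w_t\le8/T$. The first hypothesis of Lemma A.2 thus holds with $M_\eta$ equal to the number of $\eta$-wide rounds.

### C.2 Two Deterministic Counts

Fix an $\varepsilon$-cover and a level $\eta\ge2\varepsilon$. From now on, "wide" means $\eta$-wide. The action of a wide round has norm greater than $2\eta$, so it has a piece. In particular $M_\eta=0$ if $m=0$, and we may assume $m\ge1$.

For any chart of level $\eta$ and capacity $k$, the following hold on every trajectory.

- **(F1)** At most $3r_jL$ of its anchors belong to piece $j$. This is Lemma 3.3 for the subsequence of those anchors, with $\lambda=\eta^2$ and $\gamma=\eta$.
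- **(F2)** At most $n_j(k):=3r_jL(1+2\sigma^2kL/\eta^2)$ of its stored actions belong to piece $j$. This is Lemma 3.3 for the subsequence of those actions, with $\lambda=\lambda_c$ and $\gamma=2\eta$.

### C.3 The Full Family

Let $M_{\eta,j}$ count the wide rounds of piece $j$. Let $k$ be the least power of two with $k\ge3r_jL$. If $k>T$, then $M_{\eta,j}\le6r_jL$, and (4) below is immediate. Suppose $k\le T$.

Given a trajectory, build a set $I$ by scanning the wide rounds of piece $j$ in order. Include $t$ whenever $a_t$ is not admitted relative to the anchors $\{a_s:s\in I,\ s<t\}$. Lemma 3.3 gives $|I|\le3r_jL\le k$, as in (F1).

The chart $(\eta,k,I)$ belongs to the full family, and on this trajectory it has exactly these anchors. Every realized wide round of piece $j$ either lies in $I$ or is stored by this chart. By (F2), there are at most $3r_jL+n_j(k)$ such rounds.

This count holds on every trajectory. Moreover, the event that round $t$ is wide and in piece $j$ is $\mathcal G_t$-measurable. Lemma A.1 therefore gives
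$$\mathbb EM_{\eta,j}\le C\,\frac{r_j^2}{q_j}\Big(L+\frac{\sigma^2L^3}{\eta^2}\Big).\tag{4}$$
Sum over $j$ and apply Lemma A.2 with $A=CLD$ and $B=C\sigma^2L^3D$.

### C.4 The Sampled Family

Let $k_j$ be the least power of two with $k_j\ge64mr_jL$. Let $M$ be the least power of two such that
$$M\ge\max_jk_j\qquad\text{and}\qquad M>4\sum_j\frac{n_j(k_j)+L}{q_j}.$$
Then $M\le CmD(L+\sigma^2L^3/\eta^2)$. We show that $\mathbb EM_\eta\le M+1$. This is trivial if $M>T$, so assume $M\le T$.

The rate $\nu_j=k_j/(4M)$ belongs to $\mathcal H$. Let $c_j$ be the sampled chart with level $\eta$, capacity $k_j$ and rate $\nu_j$. Call a round *early* if it is among the first $M$ wide rounds. For each $j$, each of the following statements fails with probability at most $e^{-L}$.

1. *The chart $c_j$ flags fewer than $k_j$ early rounds.*

   Let $F$ be the number flagged. Being early is $\mathcal G_t$-measurable, and the flags are fresh coins. Hence $\mathbb Ee^F\le(1+(e-1)\nu_j)^M\le e^{k_j/2}$. Thus $\mathbb P(F\ge k_j)\le e^{-k_j/2}\le e^{-L}$.

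2. *While $c_j$ has fewer than $k_j$ anchors, it fails to admit the action in at most $M/(2m)$ wide rounds of piece $j$.*

   Each flagged round of this kind creates an anchor in piece $j$. By (F1) there are at most $3r_jL$ of these. Lemma A.1, with $Y_t$ the flag, gives the bound
   $$\frac{2(3r_jL+L)}{\nu_j}\le\frac{32r_jLM}{k_j}\le\frac M{2m}.$$

3. *The chart $c_j$ admits the action in at most $2(n_j(k_j)+L)/q_j$ wide rounds of piece $j$.*

   Each realized round of this kind is stored. Apply (F2) and Lemma A.1 with $Y_t=x_t$.

Suppose all these statements hold. By the first, no $c_j$ is full at an early round. By the other two, the number of early rounds is at most
$$\frac M2+2\sum_j\frac{n_j(k_j)+L}{q_j}<M.$$
This number equals $\min(M,M_\eta)$, so $M_\eta<M$.

Since $m\le M\le T$, the total failure probability is at most $3Te^{-L}\le1/T$. Hence $\mathbb EM_\eta\le M+1$. Lemma A.2 now applies with $A=CLmD$ and $B=C\sigma^2L^3mD$.

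Finally, if $\sigma\ge1$, then $A\le CB$ for both families. Replacing $(A,B)$ by $(0,A+B)$ removes the last term of the bound. ∎

## D Lower Bounds, Radial Models and Classical UCB

### D.1 Statement and Proof of Lemma D.1

**Lemma D.1.** *Let $e_1,\dots,e_n$ be orthonormal, and let $b$ and $\theta_0$ be orthogonal to them. Suppose that $N$ fixed rounds offer the set*
$$\Big\{b+\frac\rho{\sqrt n}\sum_is_ie_i:\ s\in\{\pm1\}^n\Big\},$$
*on which $p=q$, and that the actions of all other rounds are orthogonal to the $e_i$. Let $\theta^\star=\theta_0+\gamma n^{-1/2}\sum_i\zeta_ie_i$ with uniform random signs $\zeta_i$, and let the noise be Gaussian. If $\rho,\gamma\ge0$ and $\rho\gamma\le\sigma n/(2\sqrt{qN})$, then every policy has expected regret at least $\rho\gamma N/2$ in those rounds.*

*Proof.* Flipping $\zeta_i$ changes the mean rewards by $2\rho\gamma/n$ in absolute value in those rounds, and leaves the other rounds unchanged. Since $qN(2\rho\gamma/n)^2\le\sigma^2$, Lemma A.4 applies. Averaged over $\zeta$, the played sign $s_i$ differs from $\zeta_i$ with probability at least $1/4$ in each such round. Each wrong sign costs $2\rho\gamma/n$. Sum over coordinates and rounds. ∎

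### D.2 Proof of Prop. 4.2

Give piece $j$ a block of $T_j=\lfloor Tr_j^2/(q_jD)\rfloor$ rounds, and offer $\{0\}$ in any remaining rounds. As $T\ge D$, we have $T_j\ge Tr_j^2/(2q_jD)$.

In block $j$, use Lemma D.1 inside $V_j$ with $b=0$, $\rho=1$ and $\gamma_j=\sigma r_j/(2\sqrt{q_jT_j})$. The signs of different blocks are independent, and we condition on those of the other blocks. Since $\gamma_j^2\le\sigma^2D/(2T)\le1/m$, the combined parameter lies in $\mathbb B_d$. The total expected regret is at least
$$\sum_j\frac{\sigma r_j}4\sqrt{\frac{T_j}{q_j}}\ge\frac\sigma{4\sqrt2}\sqrt{\frac TD}\sum_j\frac{r_j^2}{q_j}\ge\frac{\sigma\sqrt{DT}}6.\qquad∎$$

### D.3 Proof of Thm. 4.3

*Lower bound.* Fix $z\in[-1,1]$. Since $d\ge2$, some unit vector $a$ has $\langle a,u\rangle=z$. Applying (3) to $\{a\}$ and letting $\varepsilon\uparrow1$ gives
$$R^\star(T)\ge\tfrac1{12}\min\big(T,\sigma\sqrt{T/f(z)}\big).$$

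If $|z|<1$, apply Lemma D.1 to an orthonormal basis of $u^\perp$, with $N=T$, $b=zu$, $\theta_0=0$, $\rho=\sqrt{1-z^2}$ and $q=f(z)$. Take the largest admissible $\gamma\le1$. Since $d-1\ge d/2$, this gives
$$R^\star(T)\ge\tfrac18\min\big(T\sqrt{1-z^2},\ \sigma d\sqrt{T/f(z)}\big).$$
This inequality is trivial for $|z|=1$. Take the supremum over $z$.

*Upper bound.* Write $\Psi=\Psi(T)$, and note that $1\le\Psi\le T$. If $\Psi=T$, use $R(T)\le2T$. Otherwise set
$$\varepsilon=\Psi/T,\qquad q_1=\sigma^2T/\Psi^2,\qquad q_2=d^2q_1.$$
By the definition of $\Psi$, we have $f\ge q_1$ everywhere, and $f(z)\ge q_2$ whenever $\sqrt{1-z^2}>\varepsilon$. In particular $q_2\le f(0)\le1$.

An action at distance greater than $\varepsilon$ from the line $\mathbb Ru$ has $\sqrt{1-\langle a,u\rangle^2}>\varepsilon$. Thus $(\mathbb Ru,q_1),(\mathbb R^d,q_2)$ is an $\varepsilon$-cover with $m=2$ and $D=2\Psi^2/(\sigma^2T)$. Thm. 4.1 gives $\mathbb ER(T)\le CL^{3/2}\Psi$. ∎

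### D.4 Proof of Prop. 4.4

(a) We have $\log\det(W/\lambda)\le dL$ and $2\log T\le L$, so $\beta\le2\sqrt\lambda$. By Lemma A.3 and optimism, $\Delta_t\le2w(a_t)$ for all $t$ with probability at least $1-1/T$. Let $M_\eta$ count the rounds with $w(a_t)>4\eta$. As in C.1, the first hypothesis of Lemma A.2 holds.

We may assume $d_{\rm eff}(\varepsilon)<\infty$. Take the cover of Lemma 3.2 and a level $\eta\ge2\varepsilon$. Lemma 3.3 with $\gamma=2\eta$ and Lemma A.1 give
$$\mathbb EM_\eta\le\frac{3L\lambda}{4\eta^2}\sum_j\frac{r_j}{q_j}\le\frac{C\sigma^2L^2\log(2d)\,d\cdot d_{\rm eff}(\varepsilon)}{\eta^2}.$$
Lemma A.2 completes the proof.

(b) The value of $\Psi(T)$ follows from (1). Let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $u^\perp$. Set
$$\Delta=\sqrt{d/(8qT)},\qquad\theta^\star=-\Delta u+\sqrt{1-\Delta^2}\,e_1.$$
Take zero noise, which is $1$-sub-Gaussian.

First offer each singleton $\{e_i\}$ for $d$ rounds. This takes $d(d-1)\le T/2$ rounds, all of which are realized. From then on,
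$$\beta\ge\sqrt{(d-1)\log(1+d/\lambda)}+\sqrt\lambda\ge\sqrt d/2,$$
as one checks separately for $\lambda\le d$ and $\lambda>d$.

In the remaining rounds offer $\{0,u\}$. The index of $0$ is zero. After $N$ realized plays of $u$, the index of $u$ is
$$-\frac{N\Delta}{N+\lambda}+\frac\beta{\sqrt{N+\lambda}}.$$
This is positive whenever $N\le2qT$, because then $\sqrt N\Delta\le\sqrt d/2$.

By Markov's inequality, with probability at least $1/2$ there are at most $2qT$ rounds with $\omega_t\le q$. On that event UCB plays $u$ in every remaining round. Therefore $\mathbb ER(T)\ge T\Delta/4\ge\sqrt{dT/q}/12$. ∎
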